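# Debiasing Any Learner through Bounded Exploration in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier retrained on the applicants it admits can keep the biases of its initial data forever. Yang, Liu and Naghizadeh proposed to correct this through bounded exploration, which admits some rejected applicants but avoids those far below the bar. Their analysis covers one feature and one unknown parameter. We show that bounded exploration can debias an arbitrary regression method, with any number of features. Our algorithm occasionally admits a rejected applicant when a random look-alike of that applicant scores near or above the bar. Suppose the learner has cumulative squared error $\mathcal E$ on admitted applicants, and the qualified population is connected at the permitted depth. Then the regret is $\tilde O(\sqrt{\mathcal ET})$, and only $O(\mathcal E)$ applicants far below the bar are admitted. The bound is dimension-free for Gaussian features and Lipschitz qualification probabilities that are nearly unimodal or, under nonnegative correlations, nearly monotone. The monotone case rests on an isoperimetric inequality for monotone sets in Gaussian space. We also identify the exact depth below which bounded exploration fails, prove that our general bound is minimax optimal up to a logarithm, and obtain exact demographic parity during exploration.

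## 1 Introduction

A lender learns whether an applicant would repay only by granting the loan. If its model wrongly rejects part of the population, the data it collects may never expose the mistake. The usual remedy is to admit rejected applicants at random, but this means lending to people who are almost certain to default.

Yang, Liu and Naghizadeh [1] proposed *bounded exploration*, which limits how far below the decision threshold the firm will go. They study scalar features with unimodal distributions and a single unknown parameter. As open directions, they list nonparametric models, multi-dimensional scores that are repeatedly retrained, multimodal populations, depth-weighted regret, and fairness of the exploration decisions.

These directions lead to a common question: *can a firm using an arbitrary learning method reach the optimal classifier without exploring deeply?* A parametric model lets labels near the threshold reveal the rest of the population. A flexible model need not do so. It can fit all admitted applicants perfectly and give everyone else a score of zero. Exploring just below its threshold then admits nobody new.

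**Our algorithm.** We use similarity between applicants, in addition to their scores. For each low-scoring applicant, the firm draws a *look-alike*: a random perturbation of the features that preserves the population distribution. If the look-alike scores above an exploration lower bound, the applicant is admitted with a small probability. This requires a model of the features, which can be fitted without labels. It requires no confidence intervals and no regularity of the learner.

**Summary of findings and contributions.**

1. *A guarantee for every learner.* If the learner's error on admitted agents is $\mathcal E$, our algorithm has regret of order $\sqrt{\mathcal ET}$ and debiases the score on the whole qualified region. It makes $O(\mathcal E)$ deep admissions (Theorem 1).

2. *No dependence on dimension.* Adding noise to the features and then denoising them produces suitable look-alikes (Theorem 2). Together with an isoperimetric inequality for monotone sets (Theorem 3), this gives dimension-free bounds (Corollary 1).

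3. *The necessary depth and its price.* Each Lipschitz population on a convex body has a critical depth, that of the deepest valley separating its qualified agents. Our algorithm succeeds above it, and every policy fails below it (Theorem 4). The bound of Theorem 1 is minimax optimal up to a factor $O(\log T)$ (Theorem 5).

4. *Interplay with fairness criteria.* The algorithm can satisfy demographic parity exactly in each round, exploration included. Parity also removes the need for any initial knowledge of who is qualified (Theorem 6).

**Related work.** The closest works are [1] and its follow-up [2], both on scalar threshold rules. Other work on censored feedback explores without a depth limit [3, 4], or controls the overall rate of false positives [5].

For arbitrary regression methods, SquareCB [6] attains regret $O(\sqrt{\mathcal ET})$ through the inverse-gap weights of Abe and Long [7]. We use these weights near the threshold. SquareCB explores everywhere, so it makes order $\sqrt{\mathcal ET}$ deep admissions. Safe exploration methods avoid violations altogether with high probability, but rely on pointwise confidence bounds [8] or bounded eluder dimension [9]. Our cumulative notion of safety is weaker and needs neither. The qualitative role of reachability from a seed set is familiar from [8].

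Greedy algorithms succeed in linear models with diverse contexts [10, 11]. Slivkins, Xu and Zuo [12] characterize their failure in finite models through "decoys", and Theorem 4(b) uses a construction of this kind.

Several of our tools come from elsewhere. Expansion assumptions are used to propagate labels in co-training and self-training [13, 14]. Feature perturbation has been used for exploration without a depth constraint [15]. Our noise-and-denoise step is the proximal sampler of [16]. Theorem 3 is a Gaussian counterpart of results on monotone subsets of the hypercube [17, 18]. Its proof combines Ding and Mossel's use of positive correlation [17] with the interpolation behind Pitt's theorem [19].

## 2 Model and Preliminaries

**The environment.** Agents arrive at times $t=1,\dots,T$, where $T\ge2$. Their features $x_t$ are drawn independently from a distribution $P$. The label $y_t\in\{0,1\}$ has unknown conditional mean $\eta(x_t)$. The firm sees $x_t$, chooses $a_t\in\{0,1\}$, and sees $y_t$ only if $a_t=1$. Admission earns $y_t-\theta$, for a known $\theta\in(0,1)$.

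We call $f=\eta-\theta$ the *margin* and $Q=\{f>0\}$ the *qualified region*. We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$. All sets and functions are measurable.

The firm knows a *seed* $S\subseteq Q$ with $P(S)=p>0$, such as a segment it has historically served with success. The seed need not be representative in any way.

**The learner.** Before round $t$, a learner outputs an estimate $\hat\eta_t$ with values in $[0,1]$. The resulting *score* is $\hat f_t=\hat\eta_t-\theta$. Our only requirement is a bound $\mathcal E\ge1$ on its error on admitted agents:
$$\mathbb E\sum_{t=1}^T a_t\big(\hat f_t(x_t)-f(x_t)\big)^2\le\mathcal E .$$
The model class, retraining schedule and initial dataset are arbitrary. Any misspecification is counted in $\mathcal E$.

For example, if $f$ lies in a finite class $\mathcal F$, exponential weights achieve error at most $2\ln|\mathcal F|$ under every admission policy [20, Ch. 3]. Pre-training on $N_0$ arbitrarily biased records adds at most $N_0$.

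**Quantifying regret, bias and depth.** Given a permitted depth $\delta\in(0,1]$, define
$$R_T=\mathbb E\sum_t\big[f_+(x_t)-a_tf(x_t)\big],\qquad B_T=\mathbb E\sum_t\int_Q(\hat f_t-f)^2\,dP,$$
$$O_T=\mathbb E\sum_t a_t\big(-\delta-f(x_t)\big)_+^2 .$$
For $\theta=1/2$, the *regret* $R_T$ is half the excess number of wrong decisions. The *bias* $B_T$ measures the error on the whole qualified region, including agents who are rejected.

The *overshoot* $O_T$ is a depth-weighted cost of admissions below $-\delta$. It uses the true margin, so it is defined for every policy. The expected number of admitted agents with $f\le-\delta-u$ is at most $O_T/u^2$.

## 3 A Look-Alike Debiasing Algorithm with Bounded Exploration

A *sampler* is a randomized map from a feature vector to a look-alike. Throughout, $X\sim P$ and $X'$ is its look-alike. Fix a valley depth $d\ge0$, a step $\Delta>0$ and a tolerance $\zeta\ge0$, and set
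$$b=d+\Delta,\qquad\delta=d+2\Delta .$$
The level $-b$ plays the role of the exploration lower bound in [1].

**Assumption 1 (similarity).** The law of $X'$ is within total variation distance $\zeta$ of $P$, and $\Pr\big(f(X)<f(X')-\Delta\big)\le\zeta$.

**Assumption 2 (connectivity at depth $d$).** For some $\phi\in(0,1]$ and every set $A$,
$$\operatorname{cut}(A):=\Pr\big(X\notin A,\ f(X)\ge-d,\ X'\in A\big)\ \ge\ \phi\min\{P(Q\cap A),\,P(Q\setminus A)\}-\zeta .$$

Assumption 2 says that a rule which splits the qualified region must also separate some look-alike pairs at depth at most $d$. It allows $Q$ to have many components. Sections 4.3 and 4.4 construct samplers satisfying both assumptions.

> **Algorithm 1 (look-alike debiasing).** Fix $\beta>0$ and let $q=\beta/(\beta+b)$. At each time $t$:
>
> **Step I: Admit agents.** Use the first rule that applies.
> - If $x_t\in S$ or $\hat f_t(x_t)\ge0$, admit.
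> - If $\hat f_t(x_t)\ge-b$, admit with probability $\beta/(\beta+|\hat f_t(x_t)|)$.
> - Otherwise draw a look-alike $x_t'$. If $\hat f_t(x_t')\ge-b$, admit with probability $q$. If not, reject.
>
> **Step II: Update the estimates.** If the agent was admitted, pass $(x_t,y_t)$ to the learner.

A round costs at most two score evaluations and one call to the sampler. The look-alike is synthetic and is never labeled.

## 4 Theoretical Analysis

### 4.1 The exploitation-only and pure exploration baselines

We first observe that exploitation fails for general learners, even when a band below the threshold is explored.

**Proposition 1.** *Let $0\le b<\theta$, and consider a policy that admits only agents with $x\in S$ or $\hat f_t(x)\ge-b$. For every population, there is a learner with zero error on admitted agents for which $R_T\ge T\int_{Q\setminus S}f\,dP$.*

*Proof.* Take $\hat\eta_t=\eta\mathbf 1_S$ for all $t$. Only agents in $S$ are admitted, and the estimate is exact there. ∎

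Pure exploration escapes this trap by admitting everyone with probability at least some $\epsilon$. Its overshoot is therefore at least $\epsilon T\,\mathbb E(-\delta-f(X))_+^2$. For SquareCB, $\epsilon$ has order $\sqrt{\mathcal E/T}$.

### 4.2 The look-alike debiasing algorithm

Our algorithm keeps the $\sqrt T$ regret of pure exploration, while its overshoot is no larger than a constant times the learner's own error. Define
$$\Gamma=\frac{\mathcal E}{p\,\phi\,\Delta^2}.$$

**Theorem 1.** *Run Algorithm 1 with any learner, under Assumption 1.*

*(a) $O_T\le2\mathcal E+2q\zeta T$.*

*(b) If Assumption 2 also holds, then*
$$\max\{R_T,B_T\}\le5\beta T+\frac{3\delta\Gamma}{\beta}+3\Gamma+\frac{4\zeta T}{p\phi}.$$

*In particular, if both assumptions hold with $\zeta\le1/T$, and $\beta=\sqrt{\delta\Gamma/T}$, then*
$$O_T\le4\mathcal E,\qquad\max\{R_T,B_T\}\le8\sqrt{\delta\Gamma T}+7\Gamma .$$

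*Proof sketch.* Let $A$ be the set scored at least $-b$. Unless the learner makes visible errors, $A$ contains most of the seed. If $A$ misses much of $Q$, then Assumption 2 gives many agents outside $A$ whose true margin is at least $-d$ and whose look-alikes lie in $A$. Each is underestimated by at least $\Delta$ and admitted with probability at least $q$. Thus hidden loss forces error on admitted agents, whose total is at most $\mathcal E$. The full proof is in Appendix A.

Part (a) does not use connectivity, so the algorithm remains safe if the firm misjudges $d$. The sampler may also be approximate: a total variation error $\xi$ in the law of $(X,X')$ only replaces $\zeta$ by $\zeta+\xi$. With the other parameters fixed, $\xi=O(T^{-1/2})$ preserves both $\sqrt T$ regret and bounded overshoot.

### 4.3 High-dimensional features

Let $P$ be a distribution on $\mathbb R^n$. A set $\Omega$ has *expansion* $h$ if, for every 1-Lipschitz $\psi$ and all $s<s'$,
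$$P(\Omega\cap\{s<\psi<s'\})\ge h\,(s'-s)\min\big\{P(\Omega\cap\{\psi\le s\}),\,P(\Omega\cap\{\psi\ge s'\})\big\}.\tag{1}$$
This is the integrated form of Cheeger's inequality with constant $h$ for $P(\cdot\mid\Omega)$.

The *noise-and-denoise sampler* forms $Z=X+\varepsilon N$, with $N$ standard Gaussian, and draws $X'$ independently from the conditional law of $X$ given $Z$. For standard Gaussian features, this amounts to $X'=\rho X+\sqrt{1-\rho^2}\,N'$, with $\rho=1/(1+\varepsilon^2)$ and $N'$ an independent standard Gaussian.

**Theorem 2.** *Let $P$ have density $e^{-V}$, where $V+\lambda|x|^2/2$ is convex for some $\lambda\ge0$. Let $f$ be $L$-Lipschitz. Suppose some set $\Omega$ with $Q\subseteq\Omega\subseteq\{f\ge-d_0\}$ has expansion $h$. Put*
$$\varepsilon=\min\Big\{\frac{\Delta}{L\sqrt{8\ln T}},\ \frac1h,\ \frac1{\sqrt{2\lambda}}\Big\}.$$
*Then the noise-and-denoise sampler satisfies Assumptions 1 and 2 with $d=d_0+\Delta$, $\zeta=1/T$ and $\phi=h\varepsilon/32$.*

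The proof is in Appendix B. A look-alike may be at distance of order $\varepsilon\sqrt n$ from the applicant, but concentration of measure keeps their margins within order $L\varepsilon$. The condition on $P$ covers all log-concave densities, and all mixtures of Gaussians with a common covariance and bounded means.

Expansion is classical for convex sets. In lending and hiring, it is often more natural to assume that improving a feature never lowers the chance of success. The qualified region is then *increasing*: if it contains $x$, it contains every $x'\ge x$ coordinatewise. Such sets can be far from convex, but they still expand.

**Theorem 3.** *Let $P$ be a nondegenerate Gaussian whose covariance $\Sigma$ has nonnegative entries. Every increasing set $\Omega$ has expansion*
$$h=\frac{P(\Omega)}{\sqrt{2\pi\|\Sigma\|_{\rm op}}}.$$

The proof is in Appendix C.

**Corollary 1.** *Let $f$ be $L$-Lipschitz with $\sup|f-f_0|\le d_0/2$, and let $d_0<\delta\le1$. Suppose one of the following holds.*

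- *(i) $f_0$ is quasi-concave, and $P$ has density $e^{-V}$ with $V-|x|^2/(2v)$ convex. Set $h=\sqrt{2/(\pi v)}$.*
- *(ii) $f_0$ is coordinatewise nondecreasing, and $P$ is as in Theorem 3. Set $h=P(Q)/\sqrt{2\pi\|\Sigma\|_{\rm op}}$.*

*Then, for every learner, Algorithm 1 achieves $O_T\le4\mathcal E$ and $\max\{R_T,B_T\}\le8\sqrt{\delta\Gamma T}+7\Gamma$, where*
$$\Gamma\le C\Big(1+\frac Lh\Big)\frac{\mathcal E\sqrt{\ln T}}{p\,(\delta-d_0)^3}$$
*and $C$ is a universal constant.*

*Proof.* The set $\Omega=\{f_0>-d_0/2\}$ lies between $Q$ and $\{f\ge-d_0\}$. In case (i) it is convex, so $P(\cdot\mid\Omega)$ satisfies the same convexity condition as $P$. Such measures have Cheeger constant at least $\sqrt{2/(\pi v)}$ [21]. In case (ii), use Theorem 3. Now apply Theorems 2 and 1 with $\lambda=0$ and $\Delta=(\delta-d_0)/3$. ∎

The dimension does not appear in this bound, although the learner's error $\mathcal E$ may depend on it.

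### 4.4 Lower bound analysis

We now determine how deep exploration must go for a given population. Let $P$ have a bounded positive density on a convex body $\mathcal X\subset\mathbb R^n$. Let $f$ be $L$-Lipschitz with $\eta<1$, and let the seed be a ball. Define the *critical depth*
$$d^*(f)=\inf\big\{d\ge0:\ Q\text{ lies in one connected component of }\{f>-d\}\big\}.$$

**Theorem 4.** *(a) Let $\delta>d^*(f)$. There is a version of Algorithm 1 which, for every learner, has $R_T\le C(\sqrt{\mathcal ET}+\mathcal E)$ on $f$. It has $O_T\le2\mathcal E$ on every $L$-Lipschitz population with seed $S$. Beyond $S$, it needs to know about $f$ only $L$ and a number $d_0\in(d^*(f),\delta)$.*

*(b) Let $\delta<d^*(f)$. There is an $L$-Lipschitz population $f^\circ$ with seed $S$ such that every policy with $O_T\le K$ on $f^\circ$ has $R_T\ge c\,e^{-CK}T-CK$ on $f$.*

*The constants $c,C>0$ do not depend on $T$, $\mathcal E$ or $K$.*

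The class $\{f,f^\circ\}$ admits a learner with $\mathcal E=2\ln2$. So below the critical depth, overshoot $O(\mathcal E)$ forces linear regret even with only two candidate models. The proof is in Appendix D.

The next result shows that the dependence of Theorem 1 on $T$, $\mathcal E$, $\phi$, $d$ and $\Delta$ is optimal up to a logarithm.

**Theorem 5.** *There are universal constants $c,C>0$ with the following property. Let $\delta=d+2\Delta\le1/32$, $1/T\le\phi\le\Delta/2$ and $C\ln T\le\mathcal E\le T$. There exist a finite feature space, a distribution $P$, a sampler, a seed with $p=1/2$, and a class $\mathcal F$ with $2\ln|\mathcal F|\le\mathcal E$, such that:*

- *every $f\in\mathcal F$ satisfies Assumptions 1 and 2 with $\zeta=0$;*
- *every policy with $O_T\le4\mathcal E$ on all of $\mathcal F$ has, for some $f\in\mathcal F$,*
$$R_T\ge\frac{c}{\ln T}\min\big\{T,\ \sqrt{\delta\Gamma T}+\Gamma\big\}.$$

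*Proof sketch.* Qualified subpopulations are hidden behind valleys with many possible crossings, only one of which is shallow. Testing the subpopulations directly would exceed the overshoot budget. Testing a crossing costs order $\delta$ per admission and yields information of order $\Delta^2$. Appendix E gives the details.

### 4.5 Look-alike debiasing and fairness criteria

Suppose agents belong to finitely many groups $g$, each with its own $P_g$, $\eta_g$ and sampler. A historically excluded group may have no seed. We show that demographic parity can replace it.

Fix an admission rate $\alpha\in(0,1)$. Run Algorithm 1 with $S=\emptyset$, replacing $\theta$ by a cutoff $\theta_{g,t}$ that makes the admission probability of group $g$ exactly $\alpha$ in round $t$. This probability includes exploratory admissions. Appendix F shows that such a cutoff exists, with randomization at ties. Regret is now measured against the best rule that admits a fraction $\alpha$ of every group.

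**Theorem 6.** *Suppose that, in every group and with $\zeta\le1/T$:*

- *Assumption 1 holds;*
- *Assumption 2 holds for $\eta_g-\theta$ whenever $P_g(\eta_g>\theta)\ge\alpha/4$;*
- *for a common $\sigma\in(0,\Delta)$ and all $\theta$, $P_g(|\eta_g-\theta|\le2\sigma)\le\alpha/4$.*

*Define $\Gamma$ with $p=\alpha/2$, and suppose $\beta=\sqrt{\delta\Gamma/T}\le\alpha\sigma/4$. Then, for every learner, the regret is at most*
$$8\sqrt{\delta\Gamma T}+7\Gamma+\frac{4\mathcal E}{\alpha\sigma^2}.$$
*The overshoot, measured from the current cutoffs, is at most $4\mathcal E$.*

Here $\mathcal E$ is the learner's total error over all groups. The bound has no further dependence on the number of groups or their sizes.

## 5 Conclusion, Limitations, and Future Work

Bounded exploration does not require a parametric model, a scalar feature or unimodality. It requires that the qualified agents be connected through agents whom the firm is willing to admit. When they are, any learner that fits its own admissions can be debiased.

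**Knowledge of the features.** We assume a sampler for the feature distribution. It needs no labels, but fitting one in high dimension has its own cost, which our bounds count only through $\zeta$.

**Scope of the guarantees.** We debias the score on the qualified region and make no claim about agents far below it. Theorem 5 proves optimality under Assumptions 1 and 2, and the Gaussian subclasses of Corollary 1 may admit better rates. We have not evaluated the algorithm empirically.

**Potential social impacts.** The overshoot bound limits deep admissions in total, but does not exclude them for each individual. Equality of opportunity also depends on successes far below the threshold, so Theorem 6 does not directly extend to it.

## Appendix A: Proof of Theorem 1

Fix a round, condition on the past, and drop the index $t$. Let $A=\{\hat f\ge-b\}$, and let $\pi=\pi(X,X')$ be the admission probability. Put
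$$e=\mathbb E\big[\pi\,(\hat f-f)^2(X)\big].$$
The expectations of $e$ sum over rounds to at most $\mathcal E$.

We have $\pi\ge q$ when $X\in A$, and $\pi=q\mathbf 1_A(X')$ when $X\notin A\cup S$. By Assumption 1, every function $w$ with values in $[0,1]$ therefore satisfies
$$\mathbb E[q\mathbf 1_A(X')w(X')]\le\mathbb E[\pi\mathbf 1_A(X)w(X)]+q\zeta.\tag{2}$$

**Step 1: Overshoot.** Agents in $S$ contribute nothing. On $A$ we have $(-\delta-f)_+\le|\hat f-f|$, so agents in $A$ contribute at most $e$.

Any other admitted agent has $X'\in A$. Outside an event of probability at most $\zeta$, such an agent satisfies
$$(-\delta-f(X))_+\le(-b-f(X'))_+\le|\hat f-f|(X').$$
By (2), these agents contribute at most $e+2q\zeta$. Summing over rounds proves (a).

**Step 2: Regret.** The regret of the round is $r=\mathbb E[\pi f_-(X)]+\mathbb E[(1-\pi)f_+(X)]$. Let $e_-$ and $e_+$ be the parts of $e$ coming from $\{f<0\}$ and $\{f>0\}$.

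On $A\cap\{f<0\}$ we have $\pi\hat f_-\le\beta$. Hence
$$\pi f_-\le\pi\hat f_-+\pi|\hat f-f|\le2\beta+\frac{\pi(\hat f-f)^2}{4\beta}.$$
Wrong admissions in $A$ thus cost $r_-\le2\beta+e_-/(4\beta)$.

Outside an event of probability at most $\zeta$, we have $f_-(X)\le f_-(X')+\Delta$. By (2), wrong admissions outside $A$ cost at most
$$r_-+q\Delta+2q\zeta\le r_-+\beta+2\zeta .$$

On $A\cap Q$, either $\pi=1$, or $u=-\hat f>0$ and
$$(1-\pi)f=\frac{\pi uf}{\beta}\le\frac{\pi(u+f)^2}{4\beta}.$$
Wrong rejections in $A$ therefore cost at most $e_+/(4\beta)$. Those outside $A$ cost at most $P(Q\setminus A)$. Altogether,
$$r\le5\beta+\frac e{2\beta}+2\zeta+P(Q\setminus A).\tag{3}$$

**Step 3: The hidden qualified mass.** On the event defining $\operatorname{cut}(A)$, we have $f(X)-\hat f(X)\ge\Delta$ and $\pi\ge q$. Hence $e\ge q\Delta^2\operatorname{cut}(A)$, and Assumption 2 gives
$$\min\{P(Q\cap A),P(Q\setminus A)\}\le m:=\frac1\phi\Big(\frac e{q\Delta^2}+\zeta\Big).\tag{4}$$

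Agents in $S\setminus A$ are always admitted and have error at least $\Delta$. So $P(S\setminus A)\le e/\Delta^2\le m$.

If $m<p/2$, then $P(Q\cap A)\ge p-m>m$, and (4) gives $P(Q\setminus A)\le m$. If $m\ge p/2$, then $P(Q\setminus A)\le1\le2m/p$. In both cases,
$$P(Q\setminus A)\le2m/p.\tag{5}$$

**Step 4: Summation.** By (5), the expectations of $P(Q\setminus A)$ sum to at most $2\Gamma/q+2\zeta T/(p\phi)$. We have $1/q\le1+\delta/\beta$ and $\mathcal E\le\delta\Gamma$. Summing (3) now gives the bound on $R_T$.

Finally, since $|\hat f-f|\le1$ and $\pi\ge q$ on $A$,
$$\int_Q(\hat f-f)^2dP\le e/q+P(Q\setminus A).$$
As $\mathcal E\le\Gamma$, this gives $B_T\le3\Gamma/q+2\zeta T/(p\phi)$, which proves (b). The last statement follows from $\mathcal E\ge1$ and $1/(p\phi)\le\Gamma$. ∎

## Appendix B: Proof of Theorem 2

Let $\mu_z$ be the law of $X$ given $Z=z$. Given $Z=z$, the vectors $X$ and $X'$ are independent with law $\mu_z$. In particular, they are exchangeable and $X'\sim P$.

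**Step 1: Similarity.** We use the following standard bound [22, Chs. 2 and 5]. If a density is $e^{-U}$ with $U-\kappa|x|^2/2$ convex, then an $\ell$-Lipschitz function exceeds its mean by more than $s$ with probability at most $e^{-\kappa s^2/(2\ell^2)}$.

The measure $\mu_z\otimes\mu_z$ satisfies this condition with $\kappa=\varepsilon^{-2}-\lambda\ge1/(2\varepsilon^2)$. The function $f(x')-f(x)$ has mean zero and is $\sqrt2L$-Lipschitz. Thus
$$\Pr\big(f(X')-f(X)>\Delta\big)\le e^{-\Delta^2/(8L^2\varepsilon^2)}\le1/T.\tag{6}$$
This proves Assumption 1.

**Step 2: The two sides of a set overlap after adding noise.** Fix $A$. Let $\nu$ be the unnormalized restriction of $P$ to $\Omega$, and put
$$m=\min\{\nu(A),\nu(A^c)\},\qquad\omega(z)=\min\{\mu_z(\Omega\cap A),\mu_z(\Omega\setminus A)\},\qquad W=\mathbb E\,\omega(Z).$$
Let $D=\{z:\mu_z(\Omega\cap A)\ge\mu_z(\Omega\setminus A)\}$ and $u(x)=\Pr(x+\varepsilon N\in D)$. Then
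$$W=\Pr(X\in\Omega\cap A,\,Z\notin D)+\Pr(X\in\Omega\setminus A,\,Z\in D)=\int|\mathbf 1_A-u|\,d\nu .$$
It follows that $\nu(1/3<u<2/3)\le3W$. It also follows that $\nu(u\le1/3)$ and $\nu(u\ge2/3)$ are both at least $m-3W$.

The laws $N(x,\varepsilon^2I)$ and $N(x',\varepsilon^2I)$ are at total variation distance at most $|x-x'|/(\varepsilon\sqrt{2\pi})$. So $2\varepsilon u$ is 1-Lipschitz, and (1) yields
$$3W\ge\tfrac23h\varepsilon\,(m-3W).$$
Since $h\varepsilon\le1$, we obtain $W\ge2h\varepsilon m/15\ge h\varepsilon m/8$.

**Step 3: Connectivity.** Let $G=\{z:\mu_z(f\ge-d)\ge1/2\}$. By conditional independence, exchangeability and (6),
$$\mathbb E[\omega(Z)\mathbf 1_{G^c}(Z)]\le\Pr(X\in\Omega,\,Z\notin G)\le2\Pr\big(X\in\Omega,\,f(X')<-d\big)\le2/T .$$

Next,
$$\operatorname{cut}(A)=\mathbb E\big[\mu_Z(A)\,\mu_Z(A^c\cap\{f\ge-d\})\big].$$
Both factors are at least $\omega(Z)$. On $G$ their sum is at least $1/2$, so the larger is at least $1/4$. Therefore
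$$\operatorname{cut}(A)\ge\frac14\Big(W-\frac2T\Big)\ge\frac{h\varepsilon}{32}\,m-\frac1T .$$
Since $Q\subseteq\Omega$, Assumption 2 follows. ∎

## Appendix C: Proof of Theorem 3

By translation, assume $P$ is centered. Let $X,\tilde X$ be independent with law $P$, and put $X_\rho=\rho X+\sqrt{1-\rho^2}\,\tilde X$. For bounded vector fields $U,V$, define the symmetric bilinear form
$$\langle U,V\rangle=\int_0^1\mathbb E\big[U(X)^\top\Sigma\,V(X_\rho)\big]\,d\rho .$$
It has four properties.

1. For bounded Lipschitz $F,G$, we have $\operatorname{Cov}(F(X),G(X))=\langle\nabla F,\nabla G\rangle$. This is the Gaussian covariance identity [23].

2. If $U$ and $V$ have nonnegative coordinates, then $\langle U,V\rangle\ge0$, because $\Sigma$ has nonnegative entries.

3. We have $\langle U,U\rangle\ge0$. Indeed, $(X,X_\rho)$ has the law of the pair $\sqrt\rho\,Y_0+\sqrt{1-\rho}\,Y_i$, $i=1,2$, where $Y_0,Y_1,Y_2$ are independent with law $P$. Conditioning on $Y_0$ writes the integrand as $\mathbb E[v(Y_0)^\top\Sigma\,v(Y_0)]\ge0$ for a vector field $v$.

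4. If $H$ is Lipschitz and $|H|\le1$, then $|\langle U,\nabla H\rangle|\le C_\Sigma\,\mathbb E|U(X)|$, where $C_\Sigma=\sqrt{\pi\|\Sigma\|_{\rm op}/2}$.

To prove property 4, integrate by parts in $\tilde X$:
$$\mathbb E\big[U(X)^\top\Sigma\nabla H(X_\rho)\mid X\big]=\frac{\mathbb E\big[U(X)^\top\tilde X\,H(X_\rho)\mid X\big]}{\sqrt{1-\rho^2}} .$$
The numerator is at most $\sqrt{2\|\Sigma\|_{\rm op}/\pi}\,|U(X)|$ in absolute value, and $\int_0^1(1-\rho^2)^{-1/2}d\rho=\pi/2$.

**A functional inequality.** Let $\chi$ be the convolution of $\mathbf 1_\Omega$ with a centered isotropic Gaussian density. It is Lipschitz, takes values in $[0,1]$, and has nonnegative partial derivatives. For a Lipschitz $w:\mathbb R^n\to[0,1]$, put
$$F=\chi w,\qquad G=\chi(1-w),\qquad U=\chi\nabla w .$$
The fields $\nabla F-U=w\nabla\chi$ and $\nabla G+U=(1-w)\nabla\chi$ have nonnegative coordinates. Also $|F-G|\le1$. The four properties give
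$$\begin{aligned}0\le\langle\nabla F-U,\nabla G+U\rangle&=\operatorname{Cov}(F,G)+\langle U,\nabla(F-G)\rangle-\langle U,U\rangle\\&\le\operatorname{Cov}(F,G)+C_\Sigma\,\mathbb E|U|.\end{aligned}$$
As the smoothing variance tends to zero, $\chi\to\mathbf 1_\Omega$ almost everywhere. Let $\nu$ be the unnormalized restriction of $P$ to $\Omega$. Dominated convergence gives
$$\int w\,d\nu\int(1-w)\,d\nu\le\int w(1-w)\,d\nu+C_\Sigma\int|\nabla w|\,d\nu.\tag{7}$$

**Expansion.** Fix a 1-Lipschitz $\psi$ and $s<s'$, and let $m=\min\{\nu(\psi\le s),\nu(\psi\ge s')\}$. Divide $(s,s')$ into $k$ open intervals $I_j$ of equal length. Let $w_j$ rise linearly from 0 to 1 as $\psi$ crosses $I_j$.

Apply (7) to $w_j$. The two factors on the left are each at least $m$ and sum to $P(\Omega)$, so their product is at least $mP(\Omega)/2$. Both integrands on the right vanish almost everywhere outside $\{\psi\in I_j\}$. Summing over $j$,
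$$\frac{kmP(\Omega)}2\le\Big(\frac14+\frac{C_\Sigma k}{s'-s}\Big)\,\nu(s<\psi<s').$$
Dividing by $k$ and letting $k\to\infty$ gives (1) with $h=P(\Omega)/(2C_\Sigma)$. ∎

## Appendix D: Proof of Theorem 4

All balls and open sets are relative to $\mathcal X$.

**Part (a).** Put $\Delta=(\delta-d_0)/3$, $d=d_0+\Delta$ and $r=\Delta/L$. As the sampler, use one Metropolis step for $P$, with a proposal uniform in the Euclidean ball of radius $r$. Assumption 1 then holds with $\zeta=0$ for every $L$-Lipschitz margin, which gives the overshoot bound.

Since the density is bounded, the law of $(X,X')$ dominates $c_0\,P\otimes P$ on $\{|x-x'|\le r\}$, for some $c_0>0$.

Let $\mathcal C$ be the component of $\{f>-d_0\}$ containing $Q$. Cover it by open balls $D_1,\dots,D_k$ of radius $r/4$ centered in $\mathcal C$. Their intersection graph is connected, $f\ge-d$ on each of them, and $\mu=\min_iP(D_i)>0$. Points in equal or intersecting balls are within distance $r$.

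Given $A$, call $D_i$ *full* if $P(D_i\cap A)\ge P(D_i)/2$. There are three cases.

- If some balls are full and some are not, two balls of different kinds intersect. Then $\operatorname{cut}(A)\ge c_0\mu^2/4$.
- If all are full, then $\operatorname{cut}(A)\ge(c_0\mu/2)\max_iP(D_i\setminus A)\ge c_0\mu P(Q\setminus A)/(2k)$.
- If none is full, then similarly $\operatorname{cut}(A)\ge c_0\mu P(Q\cap A)/(2k)$.

So Assumption 2 holds with $\zeta=0$ and some $\phi>0$ independent of $T$. Apply Theorem 1 with $\beta=\sqrt{\mathcal E/T}$.

**Part (b).** Fix $d\in(\delta,d^*(f))$, and note that $d<d^*(f)\le\theta$. Let $\mathcal C$ be the component of $\{f>-d\}$ containing $S$. The set $Q\setminus\mathcal C$ is nonempty and open, so it contains a ball $D$ on which $f\ge s$ for some $s>0$.

Define $f^\circ=f$ on $\mathcal C$ and $f^\circ=\min(f,-d)$ elsewhere. Every segment from $\mathcal C$ to its complement contains a point where $f=f^\circ=-d$. Hence $f^\circ$ is $L$-Lipschitz.

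Wherever $f^\circ\ne f$, and in particular on $D$, we have $f^\circ=-d$. Under $f^\circ$, the expected number of admissions there is at most $N=K/(d-\delta)^2$. On this set both label probabilities lie in $[\theta-d,\max\eta]\subset(0,1)$. By the chain rule, the laws of the transcript satisfy $\mathrm{KL}(\mathbb P^\circ\|\mathbb P)\le C_1N$, with $C_1$ independent of $T$ and $K$.

Let $Y\in[0,1]$ be the average over rounds of the admission probability, conditional on the past and on $x_t\in D$. Then $TP(D)\,\mathbb E^\circ Y\le N$, so $\mathbb P^\circ(Y>1/2)\le2N/(TP(D))$.

The Bretagnolle–Huber inequality [24, Thm. 14.2] states that $\mathbb P^\circ(E)+\mathbb P(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P^\circ\|\mathbb P)}$ for every event $E$. Thus, under $f$,
$$R_T\ge\frac{sP(D)T}2\,\mathbb P(Y\le1/2)\ge\frac{sP(D)}4e^{-C_1N}T-sN.\qquad∎$$

## Appendix E: Proof of Theorem 5

Take $\theta=1/2$. Positive integers $k$ and $M$ are chosen in Step 4. Put
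$$J=\lfloor1/(40\phi)\rfloor\ge1/(80\phi),\qquad H=\lceil1/(8\Delta)\rceil\le1/(4\Delta),\qquad\mu=1/(4kM).$$

**Step 1: Features and sampler.** The features are the vertices of a graph. The seed is one vertex of mass $1/2$. It is joined to a *hub* of mass $1/8$ by a path, the *trunk*, whose $\lceil\delta/\Delta\rceil$ interior vertices share mass $1/8$ equally.

The hub carries $kM$ *branches* of mass $\mu$ each, arranged in $k$ blocks of $M$. The *level* $\ell$ of a branch vertex is its distance from the hub. Each branch consists of:

- $J$ parallel *corridors*, each a path with one vertex at each of the levels $1,\dots,5$;
- a *junction* at level 6, where the corridors meet;
- a path from the junction to an *end vertex* at level $6+H$.

The corridor vertices share mass $\mu/4$ equally, as do the interior vertices of the final path. The junction and the end vertex each have mass $\mu/4$.

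Give trunk edges weight $\phi$ and branch edges weight $\phi\mu$. By the choice of $J$ and the bounds $\phi\le\Delta/2$ and $\delta\le1/32$, the total weight at each vertex is at most its mass. Let $\Pr(X=v,X'=v')$ be the weight of the edge $vv'$, with the remaining probability on $X'=X$. This defines a sampler that preserves $P$.

**Step 2: The class.** Along the trunk, $f$ falls linearly from $\Delta$ at the seed to $-d$ at the hub. On a *closed* branch, $f=-d-\ell\Delta$. On a branch *opened through corridor $j$*,
$$f=\begin{cases}-d&\text{on corridor }j,\\-d-\Delta\min(\ell,6-\ell)&\text{on the other corridors},\\-d+\Delta(\ell-6)&\text{at levels }\ell\ge6 .\end{cases}$$
Each block is either in state $0$, with all branches closed, or in a state $(i,j)$, with only branch $i$ open, through corridor $j$. Thus $|\mathcal F|=(1+MJ)^k$.

All margins lie in $[-1/4,1/4]$. An end vertex has margin at least $1/16$ if its branch is open, and at most $-1/16$ otherwise. Adjacent margins differ by at most $\Delta$, which gives Assumption 1.

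For Assumption 2, note that $\{f\ge-d\}$ is a tree containing $Q$ and the hub. Given $A$, let $A^*$ be whichever of $A$ and $A^c$ omits the hub. If $A^*$ meets the trunk, seed included, then $\operatorname{cut}(A)\ge\phi$. Otherwise, each branch meeting $A^*\cap Q$ contributes a split tree edge of weight $\phi\mu$. In both cases $\operatorname{cut}(A)\ge\phi P(A^*\cap Q)$.

**Step 3: Information and regret.** Draw the block states independently, each equal to $0$ with probability $1/2$ and otherwise uniform. Let $\bar R$ be the policy's average regret under this prior.

Fix a block and the states of all other blocks. Write $\mathbb P_0$ and $\mathbb P_{ij}$ for the laws of the transcript. Under $\mathbb P_0$, let $N$ be the expected number of admissions at levels 1 and 2 of this block, and let $O$ be the block's expected overshoot.

At levels 1 and 2, state $(i,j)$ differs from state $0$ only on corridor $j$ of branch $i$, and by at most $2\Delta$. At levels $\ell\ge3$, it differs only on branch $i$, and by at most $2\ell\Delta\le6(\ell-2)\Delta$. In state $0$, the quantity $(\ell-2)\Delta$ equals $-\delta-f$.

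For Bernoulli means in $[1/4,3/4]$, the divergence is at most six times their squared difference. The chain rule therefore gives
$$\frac1{MJ}\sum_{i,j}\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})\le\frac{24\Delta^2N}{MJ}+\frac{216\,O}M .$$

Let $\bar K$ be the average of the left side over the choice of block and the other states. Each admission counted by $N$ costs at least $d+\Delta\ge\delta/2$, and state $0$ has prior probability $1/2$. So, after averaging over the other states, the values of $N$ sum over blocks to at most $2\min\{T,2\bar R/\delta\}$. Those of $O$ sum to at most $8\mathcal E$. With $\Gamma_0=k/(\phi\Delta^2)$ and $C_0=7680$, we obtain
$$\bar K\le C_0\,\frac{\min\{T,\bar R/\delta\}}{M\Gamma_0}+C_0\,\frac{\mathcal E}{kM}.\tag{8}$$

Let $Y_i\in[0,1]$ be the average over rounds of the probability, given the past, that an agent at the end vertex of branch $i$ would be admitted. The block's regret is at least $(\mu T/64)\,\mathbb E_0Y_i$ in state $0$. It is at least $(\mu T/64)(1-\mathbb E_{ij}Y_i)$ in state $(i,j)$.

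By Pinsker's inequality, $\mathbb E_{ij}Y_i-\mathbb E_0Y_i\le\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_{ij})/2}$. Averaging over states, summing over blocks and applying Jensen's inequality gives
$$\bar R\ge\frac T{512M}\Big(1-\sqrt{\bar K/2}\Big).\tag{9}$$

**Step 4: Parameters.** Set
$$M=\Big\lceil\max\Big\{\frac{4C_0\mathcal E}k,\ \min\Big\{\sqrt{\frac T{\delta\Gamma_0}},\ \frac{4C_0T}{\Gamma_0}\Big\}\Big\}\Big\rceil .$$
The second term of (8) is at most $1/4$. If the first is also at most $1/4$, then (9) gives $\bar R\ge T/(1024M)$.

Otherwise $M<4C_0T/\Gamma_0$, which forces $M\ge\sqrt{T/(\delta\Gamma_0)}$. In this case $\bar R>\delta M\Gamma_0/(4C_0)\ge T/(4C_0M)$. So in both cases, for a universal $c_1>0$,
$$\bar R\ge\frac T{4C_0M}\ge c_1\min\Big\{\frac{kT}{\mathcal E},\ \sqrt{\delta\Gamma_0T}+\Gamma_0\Big\}.$$

For every $k\ge1$ we have $M\le4C_0T+1$ and $J\le T$. Hence $2\ln(1+MJ)\le C\ln T$ for a universal $C$. Take $k=\lfloor\mathcal E/(C\ln T)\rfloor\ge1$. Then $2\ln|\mathcal F|\le\mathcal E$, $k/\mathcal E\ge1/(2C\ln T)$ and $\Gamma_0\ge\Gamma/(4C\ln T)$. Some $f\in\mathcal F$ has regret at least $\bar R$, which proves the theorem. ∎

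## Appendix F: Proof of Theorem 6

Fix a round and a group, and condition on the past.

**The cutoff.** The admission rate is a nonincreasing, left-continuous function of the cutoff. It equals 1 at cutoff 0 and vanishes above $1+b$. Let $\theta$ be the largest cutoff with rate at least $\alpha$, and put $f=\eta_g-\theta$ and $\hat f=\hat\eta_{g,t}-\theta$.

The right limit of the rate at $\theta$ is at most $\alpha$. It is the rate of the rule that uses $A=\{\hat f>-b\}$ in place of $A=\{\hat f\ge-b\}$. A random choice between these two rules therefore has rate exactly $\alpha$. Step 1 of Appendix A applies to each of them, which proves the overshoot bound.

**Parity supplies a seed.** Let $e$ be the error on admitted agents under the mixed rule. If $e>\alpha\sigma^2/4$, bound the regret of the round by $1\le4e/(\alpha\sigma^2)$.

Otherwise, each of the following accounts for at most $\alpha/4$ of the admission rate:

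- agents with $\hat f<-\sigma$, who are admitted with probability at most $\beta/\sigma$;
- agents with $|f|\le2\sigma$, by hypothesis;
- agents with $\hat f\ge-\sigma$ and $f<-2\sigma$, whose admitted mass is at most $e/\sigma^2$.

Hence $P_g(\hat f\ge-\sigma,\ f>2\sigma)\ge\alpha/4$. Since $\sigma<b$, we have $P_g(Q\cap A)\ge\alpha/4$ for both choices of $A$. In particular $\theta<1$, so $|f|\le1$, and Assumption 2 applies.

The proofs of (3) and (4) now hold for each rule. They give
$$P_g(Q\setminus A)\le\frac4\alpha\min\{P_g(Q\cap A),P_g(Q\setminus A)\}\le\frac{4m}\alpha ,$$
which is (5) with $p=\alpha/2$. These bounds are affine in each rule's error, so they also hold for the mixture.

**Regret.** Let $\pi^*$ be the best rule of rate $\alpha$ in this group. Since $\pi$ has the same rate,
$$\mathbb E[(\pi^*-\pi)\eta_g]=\mathbb E[(\pi^*-\pi)f]\le\mathbb E[f_+-\pi f].$$
The right side is the quantity bounded in (3). Average over groups and sum over rounds as in Step 4 of Appendix A. The cases with $e>\alpha\sigma^2/4$ add at most $4\mathcal E/(\alpha\sigma^2)$, which gives the stated bound. ∎
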